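# WHY COMBINE DIANA WITH ERROR FEEDBACK? TIGHT RATES OF STATIONARY ONE-SHIFT METHODS FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EXTRAGRADIENT DIANA WITH ERROR FEEDBACK solves distributed variational inequalities (VIs) with contractive compressors by keeping two corrections on each worker: a shift and an error accumulator. We determine what is lost with only one. We consider unconstrained strongly monotone problems with condition number $\kappa$ and compression parameter $\alpha\le 1/2$. The methods have one shift per worker and arbitrary linear time-invariant filters on the workers and the server. They include EF21, DIANA and classical error feedback with any fixed momentum or extrapolation. For large $\kappa$, the best such method of order $n$ asymptotically needs

$$\Theta\Big(\frac{\kappa}{\alpha}\,(2n-1)\big(\kappa^{1/(2n-1)}-1\big)\Big)$$

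rounds to halve the error at its query points, with absolute constants. The dependence on $\kappa$ is $\kappa^2$ for one step, $\kappa^{4/3}$ for two steps, and $\kappa\log\kappa$ with unlimited memory. The lower bound holds for quadratic games with four workers in $\mathbb R^4$. A new multi-anchor method attains it on all Lipschitz strongly monotone problems. With both corrections the barrier disappears: a new extrapolation step improves the $\mathcal O(\kappa/\alpha^2)$ guarantee of EXTRAGRADIENT DIANA WITH ERROR FEEDBACK to $\mathcal O(\kappa/\alpha)$. The lower bounds do not cover time-varying, adaptive or randomized servers.

## 1 INTRODUCTION

We study the unconstrained variational inequality, which asks for a zero of an operator split among $M$ workers:

$$\text{find } z^*\in\mathbb R^d \text{ such that } F(z^*)=0,\qquad F=\frac1M\sum_{i=1}^M F_i. \tag{1}$$

Minimization and saddle point problems correspond to $F=\nabla f$ and $F=(\nabla_xf,-\nabla_yf)$. The workers compress their messages to the server, while broadcasts are exact.

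**Definition 1.1 (Contractive compressor).** A possibly random map $Q$ is $\alpha$-contractive if $\mathbb E\|Q(x)-x\|^2\le(1-\alpha)\|x\|^2$ for every $x$. Each call uses fresh randomness.

Let $\kappa$ be the condition number defined in Section 2. For strongly convex minimization, EF21 needs $\mathcal O(\kappa/\alpha)$ rounds per constant reduction of the error (Richtárik et al., 2021). For strongly monotone VIs without compression, a two-step optimistic method needs $\mathcal O(\kappa)$ (Gidel et al., 2019). One might expect the two techniques to combine.

Our starting point is the paper *DIANA with Compression for Distributed Variational Inequalities* (Anonymous, under review). In its Section 2.2 the authors consider EF21 and set it aside, because their analysis does not lead toward an optimal rate. They instead run a DIANA shift and error feedback together, send two messages per round, and obtain $\mathcal O(\kappa/\alpha^2)$. We ask whether the obstacle lies in the analysis or in the mechanism, and how far each design can be improved.

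Below, a symbol without a worker index denotes the average over workers.

**Definition 1.2 (Stationary one-shift method).** Fix $\beta\in(0,1]$ and real sequences $(p_j)$, $(q_j)$. They may depend on the problem constants and on $Q$, but not on the operators. Starting from $z^0$ and $h_i^0=0$, the method iterates

$$u_i^k=\sum_{j=0}^kp_jF_i(z^{k-j}),\qquad h_i^{k+1}=h_i^k+\beta Q(u_i^k-h_i^k),\qquad z^{k+1}=z^0-\sum_{j=0}^kq_jh^{k+1-j}. \tag{2}$$

Its transfer function is the formal power series

$$K(t)=t\,\Big(\sum_jp_jt^j\Big)\Big(\sum_jq_jt^j\Big)T_\beta(t),\qquad T_\beta(t)=\frac{\beta}{1-(1-\beta)t}.$$

The method has *order at most $n$* if $K$ is a ratio of polynomials of degree at most $n$. The value $n=\infty$ imposes no restriction.

When $Q$ is the identity, $\sum_k(z^k-z^0)t^k=-K(t)\sum_kF(z^k)t^k$. Order at most $n$ therefore means that the uncompressed method is a linear $n$-step method.

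**Example 1.3.** Taking $u_i^k=F_i(z^k)$ and $\beta=1$ gives EF21 workers. With a gradient step the order is 1. Adding heavy-ball momentum, optimism, or worker momentum (Fatkhullin et al., 2023) gives order at most 2. Algorithm 1 of Anonymous, which has no error feedback, also has order at most 2 for every choice of its two stepsizes and its shift parameter.

**Example 1.4.** Take $p_j\equiv1$ and $\beta=1$. Then $h_i^k$ is the sum of the messages sent so far, and $u_i^k-h_i^k$ is $F_i(z^k)$ plus the accumulated compression error. This is classical error feedback (Seide et al., 2014; Stich et al., 2018).

### 1.1 BRIEF LITERATURE REVIEW

For VIs with contractive compressors, the closest upper bounds are those of Anonymous and of MASHA2 (Beznosikov et al., 2022). Both pair error feedback with a second correction, and MASHA2 also sends uncompressed vectors. Parfenov et al. (2026) combine DIANA with optimism for unbiased compressors. In minimization, shifts and error feedback were combined by Gorbunov et al. (2020), Stich (2020) and Gao et al. (2023). Berg Thomsen et al. (2025; 2026) give tight analyses of error feedback and EF21 in that setting.

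Lower bounds for compressed minimization by linear-span methods appear in Huang et al. (2022) and He et al. (2023). Lower bounds for stationary methods go back to Arjevani et al. (2016). For games, Azizian et al. (2020) obtain $\Omega(\kappa)$, which two steps already attain. The closest work on inexact oracles is Zhang et al. (2021). They show that, within their Lyapunov framework, one step of memory cannot be certified to beat $\kappa^2$ under large multiplicative noise. We know of no earlier tight trade-off between order and rate for compressed VIs.

We borrow three ideas. Viewing a method as an analytic function that omits certain values comes from robust control (see Ugrinovskii et al., 2023). Our root-by-root logarithmic integral and geometrically spaced parameters follow Newman's (1964) work on rational approximation of $|x|$. Our first upper bound uses a multiplier of the type of Zames & Falb (1968), built from inequalities between distant iterates that also appear in Zhang et al. (2021).

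**Table 1:** Rounds per constant reduction of the error, for large $\kappa$.

| Method | Corrections | Rounds |
|---|---|---|
| MASHA2, full exchange with probability $\alpha$ | two | $\mathcal O(\kappa/\alpha^{3/2})$ |
| EG DIANA EF (Anonymous) | two | $\mathcal O(\kappa/\alpha^2)$ |
| Best method (2) of order 1 (this work) | one | $\Theta(\kappa^2/\alpha)$ |
| Best method (2) of order 2 (this work) | one | $\Theta(\kappa^{4/3}/\alpha)$ |
| Best method (2) of fixed order $n$ (this work) | one | $\Theta(\kappa^{2n/(2n-1)}/\alpha)$ |
| Best method (2) of any order (this work) | one | $\Theta(\kappa\log\kappa/\alpha)$ |
| Algorithm 2 (this work) | two | $\mathcal O(\kappa/\alpha)$ |

### 1.2 OUR CONTRIBUTIONS

- **Lower bound.** We bound the asymptotic rate of every stationary one-shift method in terms of $\kappa$, $\alpha$ and $n$. For EF21 workers, a variant holds with TOP1 compression and worst-case initial values.
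- **Matching algorithm.** EF21 with $n-1$ anchors on the server attains the bound up to an absolute constant, for nonlinear operators and all contractive compressors.
- **Separation.** A stationary method with both corrections needs $\mathcal O(\kappa/\alpha)$ rounds. For large $\kappa$ it is faster in the worst case than every stationary one-shift method.

## 2 ALGORITHMS AND ANALYSIS

We work under the assumptions of Theorem 2.8 of Anonymous, with $0<\alpha\le1/2$.

**Assumption 2.1.** Every $F_i$ is $L_i$-Lipschitz, and $\frac1M\sum_iL_i^2\le\hat L^2$.

**Assumption 2.2.** For all $z,z'$, we have $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, where $\mu>0$.

Put $\kappa=\hat L/\mu$ and

$$\Psi_n=(2n-1)\big(\kappa^{1/(2n-1)}-1\big),\qquad \Psi_\infty=\log\kappa .$$

The sequence $\Psi_n$ decreases to $\Psi_\infty$. The *convergence factor* of a run with query points $z^k$ is

$$\rho=\limsup_{k\to\infty}\big(\mathbb E\|z^k-z^*\|^2\big)^{1/(2k)}.$$

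The *time constant* of a method is $1/(1-\sup\rho)$, and it is infinite if $\sup\rho\ge1$. The supremum is over all problems and compressors with the given $\mu,\hat L,\alpha$. For upper bounds we use

$$\mathcal E_0=\Big(\frac1M\sum_i\|F_i(z^0)\|^2\Big)^{1/2},\qquad D_0=\|z^0-z^*\|+\mathcal E_0/\hat L .$$

### 2.1 LOWER BOUNDS FOR ONE SHIFT

The mechanism is informally as follows. A shift follows a moving operator value with a lag. One compressor can impose a lag of about $1/\alpha$ on some workers and none on others. Two rotations that nearly cancel in $F$ then fail to cancel in what the server receives. At frequency $x$, the mismatch destabilizes the iteration with strength about $\hat Lx/\alpha$. The server must damp every frequency in a range of ratio $\kappa$, and each octave of that range slows it down.

**Theorem 2.3.** *There are absolute constants $C,\kappa_0$ with the following property. For each $\alpha\le1/2$ there is an $\alpha$-contractive compressor on $\mathbb R^4$ such that, for all $\kappa\ge\kappa_0$ and $n\in\mathbb N\cup\{\infty\}$, every stationary one-shift method of order at most $n$ has*

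$$\rho\ \ge\ 1-\frac{C\alpha}{\kappa\,\Psi_n}$$

*on some problem with $M=4$ that satisfies Assumptions 2.1 and 2.2. The local operators come from convex-concave quadratic functions and all vanish at $z^*$.*

The compressor in this theorem is designed for the proof. The same obstruction occurs for TOP1, which keeps the coordinate of largest magnitude, if we may choose the initial state and use non-monotone local operators.

**Theorem 2.4.** *Let the workers run $h_i^{k+1}=h_i^k+\mathrm{TOP1}(F_i(z^k)-h_i^k)$ in $\mathbb R^3$. Let the server run*

$$z^{k+1}=\sum_{j=0}^{n-1}\big(a_jz^{k-j}-b_jh^{k+1-j}\big),\qquad a_j,b_j\in\mathbb R,\quad \sum_ja_j=1 .$$

*If $\kappa\ge\kappa_0$, there are five linear operators satisfying Assumptions 2.1 and 2.2, and initial values $z^k,h_i^k$ for $k\le0$, such that $\rho\ge1-C/(\kappa\Psi_n)$.*

### 2.2 ANCHORED EF21 ATTAINS THE BOUND

Algorithm 1 pulls the iterate toward $n-1$ running averages with geometrically spaced rates. Each average damps one band of frequencies. A pull toward a single reference point is already used by Alacaoglu & Malitsky (2022).

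> **Algorithm 1: ANCHORED EF21**
>
> **Parameters:** $\gamma>0$, rates $\tau_j>0$ and $\sigma_j=\tau_j/(1+\tau_j)$ for $j=1,\dots,n-1$.
>
> **Initialization:** $h_i^0=0$, $y_j^0=z^0$.
>
> For $k=0,1,\dots$:
> 1. The server broadcasts $z^k$.
> 2. Worker $i$ sends $Q(F_i(z^k)-h_i^k)$ and adds it to $h_i^k$ to get $h_i^{k+1}$.
> 3. $z^{k+1}=\big(z^k+\sum_j\sigma_jy_j^k-\gamma h^{k+1}\big)\big/\big(1+\sum_j\sigma_j\big)$.
> 4. $y_j^{k+1}=y_j^k+\sigma_j(z^{k+1}-y_j^k)$ for every $j$.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold, let $Q$ be $\alpha$-contractive, and let $n\in\mathbb N$. Set*

$$\chi=\kappa^{1/(2n-1)},\qquad\gamma=\frac{\alpha}{56000\,\chi\hat L},\qquad\tau_j=\gamma\mu\chi^{2j},\qquad r=\frac{\gamma\mu}{4n}.$$

*Then Algorithm 1 is a stationary one-shift method of order at most $n$, and for all $N$,*

$$\mathbb E\|z^N-z^*\|^2\le r^{-4}(1+r)^{-2N}D_0^2 .$$

**Corollary 2.6.** *For $\kappa\ge\kappa_0$, $\alpha\le1/2$ and $n\in\mathbb N\cup\{\infty\}$, the optimal time constant among stationary one-shift methods of order at most $n$ is $\Theta(\kappa\Psi_n/\alpha)$, with absolute constants.*

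### 2.3 EXTRAGRADIENT DIANA WITH BOTH CORRECTIONS

Algorithm 2 keeps the workers and the main step of Algorithm 2 of Anonymous, with shift parameter $\beta=1$. Their extrapolation direction $h^k$ is replaced by a new vector $m^k$. This lengthens the extrapolation by a factor of about $1/\alpha$, in the spirit of Hsieh et al. (2020). It also cancels the fluctuating message $\hat\Delta^k$ from the increment of the query point.

> **Algorithm 2: EXTRAGRADIENT DIANA WITH ERROR FEEDBACK AND LONG EXTRAPOLATION**
>
> **Parameter:** $\gamma>0$.
>
> **Initialization:** $h_i^0=e_i^0=m^0=0$.
>
> For $k=0,1,\dots$:
> 1. The server broadcasts $w^k=z^k-\gamma m^k$.
> 2. Worker $i$ computes $\Delta_i^k=F_i(w^k)-h_i^k$ and sends $\hat\Delta_i^k=Q(\Delta_i^k+e_i^k)$ and $\tilde\Delta_i^k=Q(\Delta_i^k)$.
> 3. $e_i^{k+1}=e_i^k+\Delta_i^k-\hat\Delta_i^k$ and $h_i^{k+1}=h_i^k+\tilde\Delta_i^k$.
> 4. $z^{k+1}=z^k-\gamma(h^k+\hat\Delta^k)$ and $m^{k+1}=(1-\alpha)m^k+h^k-\hat\Delta^k$.

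**Theorem 2.7.** *Let Assumptions 2.1 and 2.2 hold and let $Q$ be $\alpha$-contractive with $\alpha\le1/2$. With $\gamma=\alpha/(600\hat L)$, Algorithm 2 satisfies*

$$\mathbb E\|w^N-z^*\|^2\le\Big(\frac{2700\,\kappa}{\alpha}\Big)^2\Big(1-\frac{\alpha}{600\kappa}\Big)^ND_0^2 .$$

**Remark 2.8.** The time constant $\mathcal O(\kappa/\alpha)$ can also be reached by compressing each residual $\mathcal O(1/\alpha)$ times, as in Huang et al. (2022), and applying the theorem of Anonymous. Algorithm 2 reaches it with the same linear update in every round, which is what the comparison with Theorem 2.3 requires. The second correction thus gains a factor $\Omega(\kappa^{1/3})$ over every two-step method (2), and $\Omega(\log\kappa)$ over all methods (2).

## 3 DISCUSSION

Within the class (2), the doubt of Anonymous about EF21 is justified: no choice of filters gives a rate linear in $\kappa$. Classical error feedback alone has the same limitation, even when all local operators vanish at the solution.

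The lower bounds are asymptotic, concern the query points, and require linear time-invariant filters. The upper bounds are for unconstrained problems. We have not optimized the constants. In particular, the $C$ and $\kappa_0$ produced by the proof are very large.

## REFERENCES

- A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
- Anonymous. DIANA with compression for distributed variational inequalities: Eliminating the need to transmit full gradients. Under review.
- Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. JMLR, 2016.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- D. Berg Thomsen, A. Taylor, A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
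- D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. NeurIPS, 2022.
- I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! arXiv:2305.15155, 2023.
- Y. Gao, R. Islamov, S. Stich. EControl: Fast distributed optimization with compression and error control. arXiv:2311.05645, 2023.
- G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. ICLR, 2019.
- E. Gorbunov, D. Kovalev, D. Makarenko, P. Richtárik. Linearly converging error compensated SGD. NeurIPS, 2020.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
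- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. NeurIPS, 2020.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
- D. J. Newman. Rational approximation to $|x|$. Michigan Mathematical Journal, 1964.
- V. Parfenov, N. Bashirov, D. Medyakov, D. Bylinkin, A. Beznosikov. Unlocking the potential of weighting methods in federated learning through communication compression. arXiv:2612.20567, 2026.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
- F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
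- S. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. Automatica, 2023.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control, 1968.
- G. Zhang, X. Bao, L. Lessard, R. Grosse. A unified analysis of first-order methods for smooth games via integral quadratic constraints. JMLR, 2021.

## A NOTATION AND GENERAL INEQUALITIES

We translate coordinates so that $z^*=0$, and write $\mathrm i$ for the imaginary unit.

**Weighted recursion.** Suppose nonnegative numbers satisfy $a_{k+1}\le\sqrt{1-\alpha}\,a_k+b_k$, and $1\le R\le1+\alpha/4$. Then $R\sqrt{1-\alpha}\le1-\alpha/4$, and the triangle inequality gives

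$$\Big(\sum_{k=0}^NR^{2k}a_k^2\Big)^{1/2}\le\frac4\alpha\Big[a_0+\Big(\sum_{k=0}^{N-1}R^{2k+2}b_k^2\Big)^{1/2}\Big]. \tag{3}$$

**Shift error.** Suppose $h_i^{k+1}=h_i^k+Q(F_i(w^k)-h_i^k)$. Put $\mathcal E_k^2=\frac1M\sum_i\mathbb E\|F_i(w^k)-h_i^k\|^2$. Definition 1.1 and Minkowski's inequality give

$$\mathcal E_{k+1}\le\sqrt{1-\alpha}\,\mathcal E_k+\hat L\big(\mathbb E\|w^{k+1}-w^k\|^2\big)^{1/2}. \tag{4}$$

**A logarithmic kernel.** Let $d\nu=dx/x$ on $(0,\infty)$, and let $g(y)=\log\frac{1+y}{|1-y|}\ge0$. We have $g(1/y)=g(y)$, and $g(y)=2\sum_{j\text{ odd}}y^{-j}/j$ for $y>1$. Termwise integration gives

$$\int_0^\infty g\,d\nu=\frac{\pi^2}2,\qquad\int_y^\infty g\,d\nu\le g(y)\quad(y\ge1). \tag{5}$$

## B THE MAIN LEMMA

In Appendices B–D we set $\ell=\hat L/16$ and $R=1+r$. We parametrize the upper half of the circle $t=Re^{\mathrm i\theta}$ by $x=2\sin(\theta/2)$. For real $t_0$,

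$$|t-t_0|^2=(R-t_0)^2+Rt_0x^2. \tag{6}$$

**Lemma B.1.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge e^{16}$, $0<\delta\le1/2$ and $0<r\le\delta\mu/\ell$, and put $x_1=r\ell/(4\mu)$. Let $Y$ be holomorphic near the disc $|t|\le R$, with real Taylor coefficients, $Y(0)=0$ and $Y(1)=1/\mu$. If $n<\infty$, let $Y$ be a ratio of polynomials of degree at most $n$. Suppose that $H=1/Y$ satisfies:*

*(i) at every point of the closed disc, $|H|\le\ell$ implies $\operatorname{Re}H>0$;*

*(ii) on the circle, for almost every $x\in[r,x_1]$, $|H|\le\ell$ implies $\operatorname{Re}H\ge\ell x/(5\delta)$.*

*Then $r<C\delta/(\kappa\Psi_n)$.*

*Proof.* **Step 1: an integral bound.** By (i), $\operatorname{Re}Y>-1/\ell$ on the closed disc. Hence $\Phi=1/(Y+2/\ell)$ is holomorphic there, has positive real part, and satisfies $\Phi(1)\le\mu$.

By (6), $|t-1|^2\le3x^2$ for $x\ge r$. Also $R^2-1\ge2r$ and $d\theta\ge dx$. Poisson's formula at the point $1$, together with conjugate symmetry, gives

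$$\int_r^{x_1}\operatorname{Re}\Phi\,\frac{dx}{x^2}\le\frac{3\pi\mu}{2r}\le\frac{5\mu}r. \tag{7}$$

Let $E=\{x\in[r,x_1]:|H|\le\ell\}$ and $S=\nu(E)$. Outside $E$ we have $|Y|<1/\ell$, so $\operatorname{Re}\Phi\ge\ell/3$. Thus (7) gives $\nu([r,x_1]\setminus E)\le15\mu x_1/(r\ell)=15/4$. Since $x_1/r=\kappa/64$,

$$S\ge\log\kappa-8\ge\tfrac12\log\kappa. \tag{8}$$

On $E$,

$$\operatorname{Re}\Phi=\frac{\operatorname{Re}H+2|H|^2/\ell}{|1+2H/\ell|^2}\ge\frac{\operatorname{Re}H}9 .$$

Put $u_0=5\delta\operatorname{Re}H/(\ell x)$. By (ii), $u_0\ge1$ almost everywhere on $E$. By (7),

$$S\le\int_Eu_0\,d\nu\le225\,\frac{\delta\mu}{r\ell}=3600\,\frac{\delta}{r\kappa}. \tag{9}$$

Inequalities (8) and (9) prove the lemma for $n=\infty$. From now on $n<\infty$ and $m=2n-1$.

**Step 2: counting roots.** Write $Y=tA/B$ in lowest terms with real coefficients. Here $\deg A\le n-1$, $\deg B\le n$, $B(0)=1$, and $B$ has no zero in the closed disc. On the circle,

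$$\operatorname{Re}H=\frac{\mathcal N(x^2)}{\mathcal D(x^2)},\qquad\mathcal N(x^2)=\operatorname{Re}\big(B\,\overline{tA}\big),\qquad\mathcal D(x^2)=R^2|A|^2 .$$

For $j\ge1$, $\cos j\theta$ is a polynomial in $y=x^2$ with leading term $\frac12(-y)^j$. So $\mathcal N$ and $\mathcal D$ are polynomials of degree at most $n$ and $n-1$. Using subscripts for coefficients,

$$\mathcal N_n=\tfrac12(-1)^nA_{n-1}R^n,\qquad\mathcal D_{n-1}=(-1)^{n-1}A_0A_{n-1}R^{n+1}.$$

If $A_0\ge0$, then $\mathcal N_n\mathcal D_{n-1}\le0$.

Suppose instead that $A_0<0$. Since $A(1)=B(1)/\mu>0$, the polynomial $A$ has a root $t_0\in(0,1)$, and $\Phi(t_0)=\ell/2$. Harnack's inequality gives

$$\frac\ell2\le\frac{(R+1)(R-t_0)}{(R-1)(R+t_0)}\,\Phi(1)\le\frac{2\mu(R-t_0)}r .$$

Therefore $R-t_0\ge x_1$. By (6), $\mathcal D(y)$ is divisible by $1+Rt_0y/(R-t_0)^2$, and this factor lies in $[1,3]$ for $0\le y\le x_1^2$. We divide $\mathcal D$ by it, after which $\mathcal D_{n-1}=0$.

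In both cases, after multiplying $\mathcal N$ by $5\delta/\ell$, we obtain

$$u(x)=\frac{\mathcal N(x^2)}{x\mathcal D(x^2)},\qquad u_0\le u\le3u_0\ \text{ on }E,\qquad\mathcal N_n\mathcal D_{n-1}\le0 .$$

For $v>0$, let $P_v(x)=\mathcal N(x^2)-vx\mathcal D(x^2)$, which is a nonzero polynomial. If $\mathcal N_n=0$, its degree is at most $m$. Otherwise its degree is $m+1$, and its roots sum to $v\mathcal D_{n-1}/\mathcal N_n\le0$. In either case at most $m$ roots have positive real part.

**Step 3: $u$ must take large values.** On $E$,

$$g(u/v)=\log\Big|\frac{P_v(-x)}{P_v(x)}\Big|=\sum_{\xi}\log\frac{|x+\xi|}{|x-\xi|},$$

where $\xi$ runs over the roots of $P_v$ with multiplicity. Terms with $\operatorname{Re}\xi\le0$ are nonpositive. Each other term is at most $g(x/|\xi|)$. By (5),

$$\int_Eg(u/v)\,d\nu\le\frac{m\pi^2}2\qquad\text{for every }v>0. \tag{10}$$

Fix $U\ge1$. Whenever $1\le u\le U$, (5) also gives

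$$\frac{\pi^2}2=\int_0^\infty g(u/v)\frac{dv}v\le g(u)+g(u/U)+\int_1^Ug(u/v)\frac{dv}v .$$

Integrate this over $E\cap\{u\le U\}$ and apply (10) to get

$$\nu(E\cap\{u\le U\})\le m(2+\log U).$$

If $S\ge3m$, choose $U=e^{S/m-3}$. Then $u>U$ on a subset of $E$ of measure at least $m$, so $\int_Eu\,d\nu\ge mU$. If $S<3m$, use $\int_Eu\,d\nu\ge S$ and $m(e^{S/m}-1)\le e^3S$. In both cases,

$$\int_Eu\,d\nu\ge e^{-3}m(e^{S/m}-1)=e^{-3}\int_0^Se^{\sigma/m}d\sigma .$$

By (8), the right side is at least

$$e^{-11}\int_8^{\log\kappa}e^{\sigma/m}d\sigma\ \ge\ \tfrac12e^{-11}\Psi_n .$$

By (9), the left side is at most $10800\,\delta/(r\kappa)$. The lemma follows. $\square$

We take this $C$ in Theorems 2.3 and 2.4, and set $\kappa_0=\max\{e^{16},e^{C/16}\}$. For $\kappa\ge\kappa_0$, the value

$$r=\frac{C\delta}{\kappa\Psi_n} \tag{11}$$

satisfies $r\le\delta\mu/\ell$. For this $r$, no function $Y$ can meet all hypotheses of Lemma B.1.

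## C PROOF OF THEOREM 2.3

**The instances.** Identify $\mathbb R^4$ with $\mathbb C^2$. Let $Q(z)=z$ if one of the two complex coordinates of $z$ is zero. Otherwise let $Q(z)=z$ with probability $\alpha$, and $Q(z)=0$ with probability $1-\alpha$. This compressor is $\alpha$-contractive.

Let $\Pi_1,\dots,\Pi_4$ be the orthogonal projections onto the complex lines spanned by $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$. Call $(\lambda,b)\in\mathbb C\times\mathbb R$ *admissible* if $\operatorname{Re}\lambda\ge\mu$, $|\lambda|\le4\ell$ and $|b|\le\ell$. For such a pair, define

$$F_i(z)=4\lambda\Pi_iz\quad(i=1,2),\qquad F_i(z)=4\mathrm ib\,\Pi_iz\quad(i=3,4).$$

Then $F(z)=(\lambda+\mathrm ib)z$, and both assumptions hold. For $c_1\ge0$, the map $x+\mathrm iy\mapsto(c_1+\mathrm ic_2)\Pi_i(x+\mathrm iy)$ is the saddle operator of the convex-concave function

$$\tfrac{c_1}2x^\top\Pi_ix-c_2x^\top\Pi_iy-\tfrac{c_1}2y^\top\Pi_iy .$$

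We start at any $z^0\ne0$.

**The mean dynamics.** Put $\delta=\alpha\beta$ and take $r$ from (11). By induction, $u_i^k$ and $h_i^k$ stay in the range of $\Pi_i$. The compressor is thus exact for workers 1 and 2. For workers 3 and 4, its conditional mean is $\alpha$ times its input.

Let $Z(t)=\sum_k\mathbb E[z^k]t^k$. Taking expectations in (2) gives the formal identity

$$Z=\frac{z^0}{1-t}-K\Big(\lambda+\mathrm ib\,\frac{T_\delta}{T_\beta}\Big)Z .$$

Moreover,

$$\frac{T_\delta}{T_\beta}=1-\Lambda,\qquad\Lambda(t)=\frac{(1-\alpha)(1-t)}{1-(1-\delta)t}.$$

Since $r<\delta$, the function $\Lambda$ is holomorphic near $|t|\le R$. We have

$$(1-t)Z=z^0W,\qquad W=\frac1{1+K(\mu+\phi)},\qquad\phi=\lambda-\mu+\mathrm ib(1-\Lambda).$$

Suppose, for a contradiction, that $\rho<1/R$ for every admissible pair. By Jensen's inequality, each $Z$ has radius of convergence greater than $R$. Hence each $W$ is holomorphic near $|t|\le R$, and $W(1)=0$.

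Let $W_0$ correspond to $(\lambda,b)=(\mu,0)$, and set

$$Y=\frac{1-W_0}\mu=\frac K{1+\mu K}.$$

This function is holomorphic near the closed disc and has real coefficients. It satisfies $Y(0)=0$ and $Y(1)=1/\mu$, and its degree is at most $n$.

For every admissible pair, $W\cdot(1+\phi Y)=1-\mu Y$. With $H=1/Y$, it follows that on the closed disc

$$\phi(t)=-H(t)\quad\Longrightarrow\quad H(t)=\mu. \tag{12}$$

**Condition (i).** Suppose $|H(t)|\le\ell$ and $\operatorname{Re}H(t)\le0$. The pair $\lambda=\mu-H(t)$, $b=0$ is admissible and violates (12).

**Condition (ii).** Let $x\in[r,x_1]$. We discard the finitely many points where $H=\mu$. Since $x_1\le\delta/4$, (6) gives $|1-t|\le\delta/2$. Consequently,

$$\delta/2\le|1-(1-\delta)t|\le3\delta/2 .$$

It follows that $|\Lambda|\le1$. Using $\sin\theta\ge0.99x$, we also get

$$|\operatorname{Im}\Lambda|=\frac{(1-\alpha)\,\delta R\sin\theta}{|1-(1-\delta)t|^2}\ge\frac x{5\delta}.$$

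Suppose $|H|\le\ell$ and $0<\operatorname{Re}H<\ell x/(5\delta)$ at this point. Choose

$$b=-\frac{\operatorname{Re}H}{\operatorname{Im}\Lambda},\qquad\lambda=\mu-H-\mathrm ib(1-\Lambda).$$

Then $|b|\le\ell$, $\operatorname{Re}\lambda=\mu$ and $|\lambda|\le\mu+3\ell\le4\ell$. This admissible pair again violates (12).

So $Y$ meets all hypotheses of Lemma B.1, which is impossible for the value (11). Some admissible pair therefore has $\rho\ge1/R\ge1-C\alpha/(\kappa\Psi_n)$. $\square$

## D PROOF OF THEOREM 2.4

Take $\delta=1/3$ and $r$ from (11). Put $\mathsf a(t)=1-\sum_ja_jt^{j+1}$ and $\mathsf b(t)=\sum_jb_jt^{j+1}$. Call $(t,\lambda,\epsilon,\zeta)$ a *witness* if $0<|t|\le R$, $0\le\epsilon\le\ell$, $|\lambda|\le2\ell$, $|\zeta|\le1.2\ell$, and

$$\mathsf a(t)+\lambda\mathsf b(t)=0,\qquad\operatorname{Re}\lambda+\epsilon\ge\mu,\qquad\zeta(1-t)=2\epsilon .$$

**A witness gives a slow run.** Write $z=(v,s)\in\mathbb C\times\mathbb R=\mathbb R^3$, with standard basis $e_1,e_2,e_3$. Define

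$$\begin{aligned}
F_1&=5\operatorname{Re}(\lambda v)\,e_1, & F_4&=5\epsilon\operatorname{Re}(v)\,e_1+5\operatorname{Re}(\zeta v)\,e_3,\\
F_2&=5\operatorname{Im}(\lambda v)\,e_2, & F_5&=5\epsilon\operatorname{Im}(v)\,e_2+5\operatorname{Im}(\zeta v)\,e_3,\\
F_3&=5\big(\mu s-\operatorname{Re}(\zeta v)-\operatorname{Im}(\zeta v)\big)e_3 .
\end{aligned}$$

Each operator is $16\ell$-Lipschitz, and $F(z)=((\lambda+\epsilon)v,\mu s)$ is $\mu$-strongly monotone.

For all integers $k$, let $z^k=(t^{-k},0)$. Let $h_i^{k+1}$ be $F_i(z^k)$ for $i\le3$, and the $e_3$-component of $F_i(z^k)$ for $i=4,5$. We check that these sequences form a run.

Workers 1–3 compress vectors with at most one nonzero coordinate, so they transmit exactly. The inputs of workers 4 and 5 are

$$5\epsilon\operatorname{Re}(t^{-k})(e_1+2e_3)\qquad\text{and}\qquad5\epsilon\operatorname{Im}(t^{-k})(e_2+2e_3).$$

TOP1 keeps only their third coordinates, as required. Thus $h^{k+1}=(\lambda t^{-k},0)$, and the server's recursion reduces to $\mathsf a(t)+\lambda\mathsf b(t)=0$. This run has $\rho=1/|t|\ge1-r$.

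**A witness exists.** Suppose not. Taking $\lambda=\mu$ and $\epsilon=\zeta=0$ shows that $\mathsf a+\mu\mathsf b$ has no zero in the closed disc. So $Y=\mathsf b/(\mathsf a+\mu\mathsf b)$ is holomorphic near it, with $Y(0)=0$. Since $\mathsf a(1)=0$, we also have $Y(1)=1/\mu$.

Wherever $|H(t)|\le\ell$, the number $\lambda=\mu-H(t)$ satisfies $\mathsf a(t)+\lambda\mathsf b(t)=0$ and $|\lambda|\le2\ell$. If (i) fails, then $\epsilon=\zeta=0$ completes a witness. If (i) holds and (ii) fails, take $\epsilon=\operatorname{Re}H<0.6\ell x$ and $\zeta=2\epsilon/(1-t)$. Since $|1-t|\ge x$, this is a witness.

Both conditions therefore hold, which contradicts Lemma B.1. $\square$

## E PROOF OF THEOREM 2.5 AND COROLLARY 2.6

Lines 3 and 4 of Algorithm 1 are equivalent to the following equations for $k\ge1$:

$$z^k-z^{k-1}+\sum_j(y_j^k-y_j^{k-1})=-\gamma h^k,\qquad y_j^k-y_j^{k-1}=\tau_j(z^k-y_j^k). \tag{13}$$

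Put $R=1+r$. Our parameters satisfy $r\le\alpha/4$ and $\tau_j\ge\gamma\mu=4nr$.

**Step 1: extending the run.** Fix $N$. For $k>N$, redefine the run by using $h^k=F(z^k)$ in (13). The resulting implicit equation has a unique solution, because $F$ is continuous and monotone. The iterates up to $z^N$ are unchanged.

Let $V^k=\|z^k\|^2+\sum_j\|y_j^k\|^2$. For $k>N$, the inner product of the first equation in (13) with $z^k$ gives

$$V^k-V^{k-1}\le-2\gamma\mu\|z^k\|^2-2\sum_j\tau_j\|z^k-y_j^k\|^2\le-4rV^k .$$

The last step uses $V^k\le2n\big(\|z^k\|^2+\sum_j\|z^k-y_j^k\|^2\big)$. Since $1+4r>R^2$, all generating functions below converge on $|t|=R$ and have finite norm.

For a sequence $a$, write $\hat a(t)=\sum_{k\ge0}a^kt^k$. By Parseval's identity,

$$\|\hat a\|_R^2:=\mathbb E\,\frac1{2\pi}\int_{-\pi}^\pi\|\hat a(Re^{\mathrm i\theta})\|^2d\theta=\sum_{k\ge0}R^{2k}\,\mathbb E\|a^k\|^2 .$$

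Set $z^k=0$ for $k<0$. Let $s=1-t$ and $X=\|s\hat z\|_R$. On the circle, $|s|\ge r$ and $\operatorname{Re}s\ge-r$.

**Step 2: the transformed equation.** From (13), $(s+\tau_j)\hat y_j=z^0+\tau_j\hat z$. Substituting this into the first equation gives

$$s\Gamma\hat z=\Gamma z^0-\gamma\hat h,\qquad\Gamma=1+\sum_j\frac{\tau_j}{s+\tau_j}.$$

The same identity holds formally for the original run. It shows that Algorithm 1 has the form (2) with $K=\gamma t/(s\Gamma)$, whose degree is at most $n$.

On the circle, $\operatorname{Re}\Gamma\ge1$ and $|\Gamma|\le2n$. Let $F^k=F(z^k)$ and $e^k=h^k-F^k$. Then

$$\frac{s\Gamma}\gamma\hat z+\hat F=\hat d,\qquad\hat d:=\frac{\Gamma z^0}\gamma-\hat e. \tag{14}$$

Since $e^k=0$ for $k>N$, (3) and (4) imply

$$\|\hat d\|_R\le\frac{2n\|z^0\|}\gamma+\frac4\alpha(\mathcal E_0+\hat LX). \tag{15}$$

**Step 3: monotonicity at all lags.** Put $f^k=F^k-\mu z^k$. For all $k$ and $l\ge1$,

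$$\langle f^k-f^{k-l},z^k-z^{k-l}\rangle\ge0 .$$

Multiply by $R^{2k}/l^2$, sum over $k$ and over $l\le1/r$, and apply Parseval's identity. We obtain

$$\int_{-\pi}^\pi G\operatorname{Re}\langle\hat f,\hat z\rangle\,d\theta\ge0,\qquad G=\sum_{1\le l\le1/r}\frac{|1-t^l|^2}{l^2}. \tag{16}$$

We claim that $|s|/9\le G\le24|s|$. Since $R^l\le e$, we have $|1-t^l|\le\min\{3l|s|,4\}$. Therefore

$$G\le\int_0^\infty\min\{9|s|^2,16/l^2\}\,dl=24|s| .$$

If $l|s|\le1/2$, the binomial expansion gives

$$|1-t^l|\ge l|s|-\big(e^{l|s|}-1-l|s|\big)\ge0.7\,l|s| .$$

All such $l$ occur in the sum because $|s|\ge r$, and the term $l=1$ equals $|s|^2$. Thus

$$G\ge0.49|s|^2\max\{1,\lfloor1/(2|s|)\rfloor\}\ge|s|/9 .$$

Let $H=\mu+s\Gamma/\gamma$, so that (14) reads $H\hat z+\hat f=\hat d$. Taking the inner product with $G\hat z$ and using (16), we get

$$\mathbb E\,\frac1{2\pi}\int_{-\pi}^\pi G\operatorname{Re}H\,\|\hat z\|^2d\theta\le24\,\|\hat d\|_R\,X. \tag{17}$$

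**Step 4: low frequencies.** For $\tau\ge4r$,

$$\operatorname{Re}\frac{\tau s}{s+\tau}=\frac{\tau|s|^2+\tau^2\operatorname{Re}s}{|s+\tau|^2}\ge\frac{|s|}4\min\Big\{\frac{|s|}\tau,\frac\tau{|s|}\Big\}-2r .$$

Since $2nr=\gamma\mu/2$, on the whole circle

$$\gamma\operatorname{Re}H\ge\frac{\gamma\mu}2+\frac{|s|}4\sum_j\min\Big\{\frac{|s|}{\tau_j},\frac{\tau_j}{|s|}\Big\}>0 .$$

Suppose $|s|\le2\gamma\hat L=2\gamma\mu\chi^{2n-1}$. Then either $|s|\le2\gamma\mu\chi$, or $|s|/\tau_j\in[1/\chi,2\chi]$ for some $j$. In both cases $\operatorname{Re}H\ge|s|/(8\chi\gamma)$.

Let $X_{\rm lo}$ and $X_{\rm hi}$ be the norms of $s\hat z$ restricted to $|s|\le2\gamma\hat L$ and to its complement. By (17),

$$X_{\rm lo}^2\le1728\,\chi\gamma\|\hat d\|_RX,\qquad\text{hence}\qquad2X_{\rm lo}\le X/2+3456\,\chi\gamma\|\hat d\|_R .$$

**Step 5: high frequencies.** Since $|\Gamma|\ge1$, (14) gives $|s|\,\|\hat z\|\le\gamma(\|\hat d\|+\|\hat F\|)$. The operator $F$ is $\hat L$-Lipschitz and $F(0)=0$, so $\|s\hat F\|_R\le\hat LX$. Therefore

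$$X_{\rm hi}\le\gamma\|\hat d\|_R+X/2 .$$

Combining both ranges with $X\le X_{\rm lo}+X_{\rm hi}$ yields $X\le7000\,\chi\gamma\|\hat d\|_R$. By (15) and the choice of $\gamma$,

$$X\le28000\,n\chi\|z^0\|+\mathcal E_0/\hat L\le D_0/r .$$

Finally,

$$R^N\big(\mathbb E\|z^N\|^2\big)^{1/2}\le\|\hat z\|_R\le X/r\le D_0/r^2 .$$

This proves the theorem. $\square$

*Proof of Corollary 2.6.* The lower bound is Theorem 2.3. Theorem 2.5 gives the time constant $\mathcal O(n\chi\kappa/\alpha)$.

If $2n-1\le\log\kappa$, then $\chi\ge e$ and $n\chi\le2\Psi_n$. Otherwise, run Algorithm 1 with the largest $n'$ such that $2n'-1\le\log\kappa$. Then $n'\le n$, and

$$n'\kappa^{1/(2n'-1)}\le e^3\log\kappa\le e^3\Psi_n .\qquad\square$$

## F PROOF OF THEOREM 2.7

We use the virtual iterate of error feedback analysis (Stich et al., 2018). Put $\eta=\gamma/\alpha$ and

$$F^k=F(w^k),\qquad\tilde z^k=z^k-\gamma e^k,\qquad v^k=\alpha(m^k-e^k),\qquad\xi^k=v^k-F^k,\qquad b^k=\alpha e^k+2\Delta^k .$$

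The updates of Algorithm 2, with $h^k=F^k-\Delta^k$, give

$$\tilde z^{k+1}=\tilde z^k-\gamma F^k,\qquad w^k=\tilde z^k-\eta v^k,\qquad v^{k+1}=v^k-\alpha(\xi^k+b^k).$$

Consequently,

$$\xi^{k+1}=(1-\alpha)\xi^k-\alpha b^k-(F^{k+1}-F^k),\qquad w^{k+1}-w^k=-\gamma(F^k-\xi^k-b^k). \tag{18}$$

**Error bounds.** Let $R^{-2}=1-\gamma\mu$, so that $R\le1+\alpha/4\le5/4$. Define

$$[a]^2=\sum_{k=0}^NR^{2k}\,\mathbb E\|a^k\|^2 .$$

For the families $(\Delta_i^k)$ and $(e_i^k)$, we also average the squared norms over $i$. This bounds the norms of their means from above. Put

$$D=\frac4\alpha\mathcal E_0+\frac{5\hat L}\alpha\big[(w^{k+1}-w^k)_k\big].$$

By (3) and (4), $[\Delta]\le D$. Next, $e_i^{k+1}$ is the compression error of $e_i^k+\Delta_i^k$. So Definition 1.1 and (3) give $[e]\le5D/\alpha$, and hence $[b]\le7D$.

Since $\|\xi^0\|\le\mathcal E_0$, applying (3) to the first equation in (18) gives

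$$[\xi]\le D+5[b]\le36D .$$

The second equation in (18) and the choice of $\gamma$ give

$$D\le\frac4\alpha\mathcal E_0+\frac{[F]+43D}{120}.$$

Thus $77D\le[F]+480\,\mathcal E_0/\alpha$, and

$$[\xi]^2\le0.45\,[F]^2+2\,(225\,\mathcal E_0/\alpha)^2. \tag{19}$$

**Descent.** We use strong monotonicity, the relation $\gamma^2=\alpha\gamma\eta$, and the identity

$$-2\langle F^k,v^k\rangle=\|\xi^k\|^2-\|v^k\|^2-\|F^k\|^2 .$$

They give

$$\|\tilde z^{k+1}\|^2\le\|\tilde z^k\|^2-2\gamma\mu\|w^k\|^2-\gamma\eta\|v^k\|^2+\gamma\eta\big(\|\xi^k\|^2-(1-\alpha)\|F^k\|^2\big).$$

We have $\|\tilde z^k\|^2\le2\|w^k\|^2+2\eta^2\|v^k\|^2$, $2\mu\eta\le1$ and $\alpha\le1/2$. Therefore

$$\|\tilde z^{k+1}\|^2\le(1-\gamma\mu)\|\tilde z^k\|^2+\gamma\eta\big(\|\xi^k\|^2-\tfrac12\|F^k\|^2\big).$$

Multiply by $R^{2k}$, take expectations, and sum over $k\le N$. With (19), this yields

$$0.05\,[F]^2\le\frac{\|z^0\|^2}{\gamma\eta}+2\Big(\frac{225\,\mathcal E_0}\alpha\Big)^2\le\Big(\frac{600\hat LD_0}\alpha\Big)^2 .$$

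So $[F]\le2700\,\hat LD_0/\alpha$. Strong monotonicity gives $\mu\|w^N\|\le\|F^N\|$, which completes the proof. $\square$
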